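# Two Jacobian Tests for Sufficient Mappings, and the Query Cost of a Positive Handicap

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two local tests are proved for differentiable mappings on a rectangle. Such a mapping is column sufficient if all its Jacobians are, and it has handicap at most $\kappa$ if and only if all its Jacobians do. The second test is used to determine how many evaluations are needed to solve, to accuracy $\varepsilon$, a complementarity problem on the unit $n$-cube with a 1-Lipschitz mapping of handicap at most $\kappa$. For fixed $n$ and any fixed $\kappa>0$, the worst-case number has exact order $\log^n(1/\varepsilon)$, although $O(\log(1/\varepsilon))$ suffice when $\kappa=0$. In growing dimension, $2^n$ evaluations are necessary already for $\kappa=2^{-n}$ and $O(n^2)$ bits of accuracy.

## 1. INTRODUCTION

Our subject is the nonlinear counterpart of the sufficient matrices of Cottle, Pang, and Venkateswaran [2]. A *rectangle* $\Omega\subseteq\mathbb R^n$ is a product of intervals of positive length, bounded or not. For $F:\Omega\to\mathbb R^n$ and $a,b\in\Omega$, put
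$$
p(a,b)=(b-a)\circ\bigl(F(b)-F(a)\bigr),
$$
where $\circ$ is the componentwise product. The mapping $F$ is *column sufficient* if $p(a,b)\le0$ always implies $p(a,b)=0$. For $\kappa\ge0$, it is a *$P_*(\kappa)$-mapping* [17] if every $p=p(a,b)$ satisfies
$$
\Phi_\kappa(p):=\sum_i p_i+4\kappa\sum_i p_i^+\ \ge\ 0 .
$$
The least such $\kappa$ is the *handicap* of $F$. Handicap zero means monotonicity. A matrix $M$ has one of these properties when $x\mapsto Mx$ does, and it is *sufficient* when $M$ and $M^T$ are column sufficient.

Much is known in the linear case. Cottle and Guu [1] gave two finite tests for sufficiency, and Väliaho [16] proved that every sufficient matrix has finite handicap. Kojima, Megiddo, Noma, and Yoshise [9] solved the linear complementarity problem in time polynomial in the input length and the handicap. Ma, Végh, and Vladu [11] recently reduced the dependence on the handicap to its square root. We address the same two matters, identification and solution, for nonlinear mappings.

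The definitions involve all pairs of points, so a matrix test does not apply to them directly. For $P$- and $P_0$-mappings, Gale and Nikaido [5] and Moré and Rheinboldt [13] showed that it is enough to examine Jacobians. The Jacobians of a $P_*(\kappa)$-mapping are known to be $P_*(\kappa)$-matrices (see [15]), but we know of no earlier converse, and of no Jacobian criterion for column sufficiency. Section 3 supplies both for differentiable mappings on rectangles.

As for solution, monotone Lipschitz problems on the unit cube yield to the ellipsoid method [10]. The interior-point bounds for nonlinear $P_*(\kappa)$ problems [8, 15], on the other hand, involve an additional smoothness parameter. One might hope for a common extension of [9] and [10], with a number of evaluations polynomial in $n$, $\kappa$, and $\log(1/\varepsilon)$. Sections 4 and 5 show that there is none, even for infinitely differentiable mappings whose derivatives are all available. In fixed dimension, 1-Lipschitz mappings with any positive bound on the handicap require the same order of evaluations as 1-Lipschitz $P_0$-mappings.

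The closest earlier lower bounds known to us concern other classes. They are the exponential bound of Hirsch, Papadimitriou, and Vavasis [7] for fixed points of general Lipschitz mappings, and the bound of Etessami, Papadimitriou, Rubinstein, and Yannakakis [3] for order-preserving mappings of a planar grid. The idea of forcing many independent binary searches occurs in [3]. Like these results, ours counts evaluations. It makes no assertion about the linear complementarity problem or about mappings given by formulas.

## 2. BASIC PROPERTIES

Throughout, $\|\cdot\|$ is the maximum norm or its operator norm, and Lipschitz constants refer to this norm. Logarithms are to base 2. A mapping is *differentiable on $\Omega$* if it is Fréchet differentiable on an open set containing $\Omega$. The Jacobian $F'$ need not be continuous.

We call $F$ a *$P$-mapping* if for all $a\ne b$ some $p_i(a,b)$ is positive. It is a *$P_0$-mapping* if for all $a\ne b$ there is an $i$ with $a_i\neq b_i$ and $p_i(a,b)\ge0$. For matrices, these conditions say that all principal minors are positive or nonnegative, respectively. The first two facts below are immediate from the definitions.

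(A1) A $P_*(\kappa)$-mapping is column sufficient, and a column sufficient mapping is a $P_0$-mapping.

(A2) The $P_*(\kappa)$-matrices are closed under taking principal submatrices, adding $\mu I$ with $\mu\ge0$, and replacing $M$ by $DMD$ with $D$ diagonal.

(A3) A differentiable mapping on a rectangle whose Jacobians are all $P$-matrices is a $P$-mapping [5, 13]. Applying this to $F+\mu I$ and letting $\mu\downarrow0$ gives the same statement for $P_0$.

(A4) For $n\ge2$, an $n\times n$ matrix is column sufficient exactly when all $2\times2$ principal submatrices of all its principal pivotal transforms are column sufficient [1, Theorem 2].

**Definition.** Let $B$ be a product of closed intervals, and let $\varepsilon\ge0$. A point $x\in B$ is an *$\varepsilon$-solution* of the problem $(F,B)$ if
$$
F_i(x)(z_i-x_i)\ge-\varepsilon|z_i-x_i|\qquad(z\in B,\ i=1,\dots,n). \tag{1}
$$
A *solution* is a $0$-solution.

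For $B=\mathbb R^n_+$, this is the nonlinear complementarity problem. A *box* is a product of compact intervals, some of which may be single points. We write $[a,b]$ for the smallest box containing $a$ and $b$.

If $u$ solves $(G-c,B)$ and $u'$ solves $(G-c',B)$, then adding the two instances of (1) gives
$$
(u-u')\circ\bigl(G(u)-G(u')\bigr)\le(u-u')\circ(c-c'). \tag{2}
$$

The next two lemmas are standard. The second is a form of the connectedness of bounded solution sets; see Gowda and Sznajder [6].

**Lemma 1.** *Let $G$ be a continuous $P$-mapping on a box $B$. For each $c\in\mathbb R^n$, the problem $(G-c,B)$ has exactly one solution, and it depends continuously on $c$.*

**Proof.** The solutions are the fixed points of $x\mapsto\Pi_B(x-G(x)+c)$, where $\Pi_B$ is the Euclidean projection. Brouwer's theorem gives existence, and (2) gives uniqueness. The solution map has a closed graph and takes values in a compact set, so it is continuous. ∎

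**Lemma 2.** *Let $G$ be a continuous $P_0$-mapping on a box $B$, and let $a,b$ solve $(G,B)$. Then some solution $w$ satisfies $\|w-a\|_1=\frac12\|b-a\|_1$.*

**Proof.** For $\mu>0$ and $0\le t\le1$, let $u_\mu(t)$ solve the problem on $B$ with mapping
$$
G(x)+\mu\bigl(x-(1-t)a-tb\bigr).
$$
By Lemma 1, $u_\mu$ is a continuous path from $a$ to $b$. It therefore contains a point at the required distance from $a$. Any limit point of these points as $\mu\downarrow0$ solves $(G,B)$. ∎

## 3. TWO TESTS VIA THE JACOBIAN

The first test rests on the observation that a pair of points violating column sufficiency can be bisected without weakening the violation.

**Theorem 1.** *Let $F$ be differentiable on a rectangle $\Omega$. If $F'(x)$ is column sufficient for every $x\in\Omega$, then $F$ is column sufficient on $\Omega$.*

**Proof.** Suppose that $p(a,b)\le0$ and $p_k(a,b)<0$. Choose $d>0$ so small that $G(x)=F(x)+dx_ke_k$ still satisfies
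$$
(b-a)\circ\bigl(G(b)-G(a)\bigr)\le0. \tag{3}
$$
By (A1) and (A3), $F$ is a $P_0$-mapping, and hence so is $G$.

By (3), both $a$ and $b$ solve $(G-G(a),[a,b])$. Let $w$ be the solution given by Lemma 2. The pairs $(a,w)$ and $(w,b)$ satisfy (3), in view of (2). Since $w\in[a,b]$, each has half the $\ell_1$-length of $(a,b)$. In at least one of them, the $k$th coordinates differ by at least $\frac12|b_k-a_k|$. Keep that pair and repeat, with the same $G$.

We obtain pairs $(a^r,b^r)$ satisfying (3), whose boxes are nested and shrink to a point $z\in\Omega$. The vectors $h^r=(b^r-a^r)/\|b^r-a^r\|_1$ satisfy
$$
|h^r_k|\ge |b_k-a_k|/\|b-a\|_1>0,
$$
so they have a limit point $h$ with $h_k\ne0$. Because $z\in[a^r,b^r]$, differentiability at $z$ gives
$$
G(b^r)-G(a^r)=G'(z)(b^r-a^r)+o(\|b^r-a^r\|).
$$
Thus $h\circ G'(z)h\le0$, that is, $h\circ F'(z)h\le-dh_k^2e_k$. This contradicts the column sufficiency of $F'(z)$. ∎

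By (A4), the hypothesis can be checked on the $2\times2$ principal submatrices of the pivotal transforms of the Jacobians. It is not a necessary condition: $(x_1+x_2,\,x_2^3)$ is a $P$-mapping whose Jacobian at the origin is not column sufficient.

Column sufficient matrices give convex solution sets [2]. Mappings need not. For $g(x)=x_1+x_2+\frac12\sin x_2$, the mapping $(g,g)$ has sufficient Jacobians, and its zero set is a curve that is not a line. The following property remains.

**Corollary.** *Let $F$ be continuous and column sufficient on a closed rectangle $\Omega$. Any two solutions of $(F,\Omega)$ are joined by a path of solutions along which every coordinate is monotone.*

**Proof.** Let $a,b$ be solutions, and let $\alpha=\{i:a_i\ne b_i\}$. By (2) and column sufficiency, $p(a,b)=0$. Together with (1), this gives $F_i(a)=F_i(b)=0$ for $i\in\alpha$.

For $i\in\alpha$, let $G_i=F_i$, and let $B_i$ be the interval between $a_i$ and $b_i$. For $i\notin\alpha$, let $G_i(x)=F_i(x)+x_i-a_i$ and $B_i=\Omega_i\cap[a_i-1,a_i+1]$. Both $a$ and $b$ solve $(G,B)$. Take $w$ from Lemma 2.

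By (2), $p(a,w)\le0$ and $p(b,w)\le0$, so both vectors vanish. For $i\notin\alpha$, (2) gives $p_i(a,w)\le-(w_i-a_i)^2$, whence $w_i=a_i$. For $i\in\alpha$, $w_i$ differs from $a_i$ or from $b_i$, whence $F_i(w)=0$. Thus $w$ lies in $[a,b]$ and solves $(F,\Omega)$.

Repeated bisection defines solutions $x(t)$ for dyadic $t\in[0,1]$, monotone in each coordinate, with $\|x(s)-x(t)\|_1=|s-t|\,\|b-a\|_1$. Extend by continuity. ∎

The second test is an equivalence, with no loss in $\kappa$. Its proof uses Minty's change of variables [12]. The norm estimate in it is familiar for matrices from [9], and an exact norm formula for the handicap of a matrix appears in [11].

**Theorem 2.** *Let $F$ be differentiable on a rectangle $\Omega$, and let $\kappa\ge0$. The following are equivalent:*

(i) *$F$ is a $P_*(\kappa)$-mapping on $\Omega$;*

(ii) *$F'(x)$ is a $P_*(\kappa)$-matrix for every $x\in\Omega$.*

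**Proof.** Assume (i), and fix $x\in\Omega$ and $h\in\mathbb R^n$. For small $t>0$, there are $a,b\in\Omega$ within $O(t)$ of $x$ with $b-a=th$. Dividing $\Phi_\kappa(p(a,b))\ge0$ by $t^2$ and letting $t\downarrow0$ gives (ii).

Assume (ii), and fix $a\ne b$. We make three reductions, each permitted by (A2). Holding fixed the coordinates with $a_i=b_i$ and discarding the corresponding components of $F$, we may assume that $a_i\ne b_i$ for all $i$. It suffices to treat $F+\mu I$ for all small $\mu>0$, so we may assume that $F_i(a)\ne F_i(b)$ for all $i$. Finally, replacing $F(x)$ by $DF(Dx)$ and $a,b$ by $D^{-1}a,D^{-1}b$, for a suitable positive diagonal $D$, preserves $p(a,b)$ and achieves
$$
|b_i-a_i|=|F_i(b)-F_i(a)|\qquad(i=1,\dots,n). \tag{4}
$$

Put $c(t)=(1-t)(a+F(a))+t(b+F(b))$. By (A3), $F+I$ is a $P$-mapping. Let $x(t)$ solve $(F+I-c(t),[a,b])$, and put $y(t)=c(t)-x(t)$. By Lemma 1, $(x(t),y(t))$ is a continuous path from $(a,F(a))$ to $(b,F(b))$.

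Fix $t$, and write $h=x(s)-x(t)$ and $g=y(s)-y(t)$. As $s\to t$, (2) gives
$$
h\circ g\ \ge\ h\circ\bigl(F(x(s))-F(x(t))\bigr)=h\circ F'(x(t))h+o(\|h\|_2^2).
$$
The function $\Phi_\kappa$ is Lipschitz and nondecreasing in each argument, so $\Phi_\kappa(h\circ g)\ge-o(\|h\|_2^2)$. Using $4(h_ig_i)^+\le(h_i+g_i)^2$, we obtain
$$
\|h-g\|_2^2=\|h+g\|_2^2-4h^Tg\le(1+4\kappa)\|h+g\|_2^2+o(\|h\|_2^2).
$$
Now $2\|h\|_2^2\le\|h-g\|_2^2+\|h+g\|_2^2$ and $h+g=(s-t)(c(1)-c(0))$. Hence
$$
\limsup_{s\to t}\frac{\|h-g\|_2}{|s-t|}\le\sqrt{1+4\kappa}\,\|c(1)-c(0)\|_2 .
$$
This holds at every $t$, so the right side also bounds the Euclidean distance between the endpoints of the continuous path $x(t)-y(t)$. With $\Delta x=b-a$ and $\Delta F=F(b)-F(a)$, this says
$$
\|\Delta x-\Delta F\|_2^2\le(1+4\kappa)\|\Delta x+\Delta F\|_2^2 .
$$
By (4), the two squared norms are $4\sum_i(-p_i)^+$ and $4\sum_ip_i^+$, where $p=p(a,b)$. Thus $\Phi_\kappa(p)\ge0$. ∎

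Theorem 2 does not contain Theorem 1, even for sufficient Jacobians on a compact rectangle. All Jacobians of $(x_1+x_2^3,\,x_2^9)$ are sufficient, but their handicaps are unbounded near the origin.

## 4. A FAMILY OF MAPPINGS WITH SMALL HANDICAP

We now construct mappings that encode $n$ equations and reveal the $k$th only where the preceding ones are nearly satisfied. A generic change of coordinates makes their handicap small. The underlying fact is that $B\Lambda C^T$ has nonnegative principal minors for all nonnegative diagonal $\Lambda$ when corresponding minors of $B$ and $C$ agree in sign (compare [14]). We need a quantitative version.

Fix $0<\kappa\le1$, and put
$$
\gamma=n^{-4}4^{-n},\qquad \eta=\frac{\kappa\gamma^2}{32n^2}.
$$

**Lemma 3.** *There is a nonsingular $n\times n$ matrix $A$, with entries in $[-1,1]$ and $\|A^{-T}\|\le1/\gamma$, such that for all $h,v\in\mathbb R^n$,*
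$$
\|h\circ Av\|_1+\|(A^Th)\circ v\|_1\ge\gamma^2\|h\|\,\|v\|. \tag{5}
$$

**Proof.** Choose the entries independently and uniformly in $[-1,1]$. Almost surely, all square submatrices are nonsingular. By Cramer's rule, each entry of the inverse of such a submatrix has the form $1/(a_{ij}-t)$, where $t$ depends only on the other entries. It exceeds $n^24^n$ in absolute value with probability at most $n^{-2}4^{-n}$, and there are fewer than $n^24^n$ such entries. Hence, for some $A$, all these inverses and their transposes have norm at most $1/(n\gamma)$.

Let $v\ne0$. At most $n-1$ of the $2n$ numbers $|(Av)_i|$, $|v_i|$ are less than $\gamma\|v\|$. Otherwise there are index sets with $|\alpha|=|\beta|$ such that $|(Av)_i|<\gamma\|v\|$ for $i\in\alpha$ and $|v_j|<\gamma\|v\|$ for $j\notin\beta$. Then $\beta\neq\emptyset$ and $\|v_\beta\|=\|v\|$. But $\|A_{\alpha\beta}v_\beta\|<n\gamma\|v\|$, contrary to the bound on $A_{\alpha\beta}^{-1}$.

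Likewise, for $h\ne0$, at most $n-1$ of the numbers $|h_i|$, $|(A^Th)_i|$ are less than $\gamma\|h\|$. So one of the $2n$ products in (5) has neither factor small. ∎

**Lemma 4.** *Suppose that $(A^Th)_iv_i\ge-8n\eta\|h\|\,\|v\|$ for all $i$. Then $p=h\circ Av$ satisfies*
$$
\sum_ip_i^+\ge\tfrac14\gamma^2\|h\|\,\|v\|\qquad\text{and}\qquad\Phi_\kappa(p)\ge0 .
$$

**Proof.** Put $W=\gamma^2\|h\|\,\|v\|$, $P=\sum_ip_i^+$, and $S=h^TAv$. The entries of $(A^Th)\circ v$ sum to $S$, and the negative ones sum to at least $-\kappa W/4$. Hence
$$
S\ge-\kappa W/4,\qquad \|(A^Th)\circ v\|_1\le S+W/2 .
$$
Also $\|p\|_1=2P-S$. Now (5) gives $W\le2P+W/2$, so $P\ge W/4$. Therefore $\Phi_\kappa(p)=S+4\kappa P\ge0$. ∎

Fix an odd function $\sigma\in C^\infty(\mathbb R)$ with $0\le\sigma'\le2$, $\sigma(t)>0$ for $t>0$, and $\sigma(t)=1$ for $t\ge1$. Let $0<\delta_1\le\dots\le\delta_n$. Let $\varphi_k:\mathbb R^{n-k}\to[0,\eta]$ be $C^\infty$ and $\eta$-Lipschitz, with $\varphi_n$ a constant. Writing $\xi_{>k}=(\xi_{k+1},\dots,\xi_n)$, define
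$$
f_k(\xi)=\xi_k-\varphi_k(\xi_{>k}),\qquad s_k=\sigma\bigl(f_k(\xi)/\delta_k\bigr),\qquad \pi_k=\prod_{j<k}(1-s_j^2).
$$
With $e=(1,\dots,1)^T$, put
$$
H_k(\xi)=\eta^k\pi_ks_k,\qquad F(x)=\delta_1AH(\xi),\qquad \xi=A^T\bigl(x-\tfrac12e\bigr). \tag{6}
$$

**Lemma 5.** *The mapping (6) is a 1-Lipschitz $P_*(\kappa)$-mapping of class $C^\infty$ on $\mathbb R^n$, and it has a zero in $[0,1]^n$. If $\Omega\supseteq[0,1]^n$ is a closed rectangle and*
$$
\varepsilon<\varepsilon_0:=\delta_1\gamma^2(\eta/2)^n/(4n),
$$
*then every $\varepsilon$-solution of $(F,\Omega)$ satisfies $|f_k(\xi)|\le\delta_k$ for all $k$.*

**Proof.** Fix $x$ and $h$. Put $\zeta=A^Th$, so that $\|\zeta\|\le n\|h\|$. Let a dot denote the derivative at $\xi$ in the direction $\zeta$, and set
$$
u_k=\dot f_k,\qquad w_k=\eta^k\pi_k\dot s_k,\qquad v=\dot H .
$$
Then $F'(x)h=\delta_1Av$, $|u_k-\zeta_k|\le\eta\|\zeta\|$, and $u_kw_k\ge0$. Since $|\dot\pi_k|\le2\sum_{j<k}\pi_j|\dot s_j|$,
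$$
|v_k-w_k|\le2\sum_{j<k}\eta^{k-j}|w_j|\le3\eta\|w\| .
$$
In particular, $\frac12\|w\|\le\|v\|\le2\|w\|$. It follows that
$$
\zeta_kv_k=u_kw_k+(\zeta_k-u_k)w_k+\zeta_k(v_k-w_k)\ge-4\eta\|\zeta\|\,\|w\|\ge-8n\eta\|h\|\,\|v\|.
$$
By Lemma 4, $F'(x)$ is a $P_*(\kappa)$-matrix. By Theorem 2, $F$ is a $P_*(\kappa)$-mapping. Moreover, $\|w\|\le4n\eta\|h\|/\delta_1$, so $\|F'(x)h\|\le8n^2\eta\|h\|\le\|h\|$.

Back substitution gives a point $\xi^*\in[0,\eta]^n$ with $f(\xi^*)=0$. The corresponding point $x^*$ is a zero of $F$, and $\|x^*-\frac12e\|\le\eta/\gamma<\frac12$.

Now let $x\ne x^*$ be an $\varepsilon$-solution. This time put $h=x-x^*$, $\zeta=A^Th$, and $v=H(\xi)$. We have $f_k(\xi)v_k\ge0$ and $|f_k(\xi)-\zeta_k|\le\eta\|\zeta\|$, so Lemma 4 applies again. Taking $z=x^*$ in (1) gives $h_iF_i(x)\le\varepsilon|h_i|$. Therefore
$$
\tfrac14\gamma^2\|h\|\,\|v\|\le n\varepsilon\|h\|/\delta_1,
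$$
and so $\|v\|<(\eta/2)^n$. If some $|s_k|$ were at least $\frac12$, the first such $k$ would give $|v_k|\ge(\eta/2)^k\ge(\eta/2)^n$. Hence $|s_k|<\frac12$, and $|f_k(\xi)|\le\delta_k$, for all $k$. ∎

## 5. THE NUMBER OF EVALUATIONS

**Definition.** A *query* at a point $x$ returns $F(x)$ and all partial derivatives of $F$, of all orders, that exist at $x$. An *algorithm* chooses query points adaptively, by measurable and possibly randomized rules, and then returns a point. Only queries are counted.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $n\ge1$ and $m\ge2$ be integers, let $0<\kappa\le1$, and let $\Omega\supseteq[0,1]^n$ be a closed rectangle. Suppose that*
$$
\log(1/\varepsilon)\ge Cn\bigl(m+n\log m+\log(1/\kappa)\bigr).
$$
*For every algorithm making fewer than $m^n$ queries, there is a 1-Lipschitz $P_*(\kappa)$-mapping $F\in C^\infty(\mathbb R^n,\mathbb R^n)$, with a zero in $[0,1]^n$, for which the algorithm returns an $\varepsilon$-solution of $(F,\Omega)$ with probability at most $\frac14$.*

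**Proof.** We draw $F$ at random from the family (6). By averaging, it suffices to show that a deterministic algorithm succeeds on this random mapping with probability at most $\frac14$. We count the returned point as a last query, so there are at most $N=m^n$ queries. Query points are described by their coordinates $\xi$.

*The distribution.* Put $q=3^{-m}/(4n)$ and $\rho_n=1$. For $k=n,\dots,1$, define
$$
\lambda_k=\frac{\eta\rho_k}{4n},\qquad \delta_k=\frac{q\,2^{-n}\lambda_k}{6},\qquad \rho_{k-1}=\frac{\delta_k}{6N}.
$$
Then $\delta_k<\rho_k$, the $\delta_k$ increase with $k$, and
$$
\log(\rho_k/\rho_{k-1})=O\bigl(m+n\log m+\log(1/\kappa)\bigr).
$$
Since $\delta_1\ge\rho_0$ and $\log(1/\eta)=O(n+\log(1/\kappa))$, a sufficiently large $C$ ensures that $\varepsilon<\varepsilon_0$.

Let $\chi(t)=\frac12\bigl(\sigma(2t+1)-\sigma(2t-1)\bigr)$. This function is nonnegative and vanishes outside $(-1,1)$. It satisfies $\sum_{j\in\mathbb Z}\chi(t-j)=1$ and $\sum_{j\in\mathbb Z}|\chi'(t-j)|\le4$. With independent variables $\theta_{k,\nu}$, uniform in $[0,1]$, put
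$$
\varphi_k(z)=\lambda_k\sum_{\nu\in\mathbb Z^{n-k}}\theta_{k,\nu}\prod_{j=1}^{n-k}\chi(z_j/\rho_k-\nu_j).
$$
For $k=n$ the sum has one term. Each $\varphi_k$ takes values in $[0,\eta]$ and is $\eta$-Lipschitz, so Lemma 5 applies.

The value $\varphi_k(z)$ involves only variables with $\|\rho_k\nu-z\|<\rho_k$, and one of them has coefficient at least $2^{-n}\lambda_k$. Hence, for fixed $\xi$,
$$
\Pr\bigl(|f_k(\xi)|\le3\delta_k\bigr)\le q. \tag{7}
$$

*Depth and leaders.* Say that $\xi$ has *depth at least $k$* if $|f_j(\xi)|\le\delta_j$ for all $j\le k$. If $|f_j(\xi)|>\delta_j$, then near $\xi$ we have $s_j=\pm1$ and $H_i=0$ for $i>j$. The answer at such a point is therefore determined by $\varphi_1,\dots,\varphi_{j-1}$ and the sign of $f_j(\xi)$.

For $1\le k\le n$, go through the queries of depth at least $k-1$ in order. Call one a *$k$-leader* if its tail $(\xi_k,\dots,\xi_n)$ is more than $\delta_k$ from the tails of all earlier $k$-leaders. Otherwise, *attach* it to the first $k$-leader whose tail is within $\delta_k$. A leader is attached to itself. Let $\ell_k$ be the number of $k$-leaders. Let $\ell_{n+1}$ be 1 if some query has depth $n$, and 0 otherwise. We claim that
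$$
\Pr\bigl(\ell_k\le m^{n-k+1}\ \text{and}\ \ell_{k+1}\ge m^{n-k}\bigr)\le\frac1{4n}\qquad(k=1,\dots,n). \tag{8}
$$

The theorem follows from (8). Indeed, $\ell_1\le m^n$, and success implies $\ell_{n+1}=1$ by Lemma 5. The event in (8) then occurs for the least $k$ with $\ell_{k+1}\ge m^{n-k}$.

*The information supplied by a leader.* To prove (8), fix $k$ and condition on all $\varphi_j$ with $j\ne k$. Label a $k$-leader $+$ if $f_k>3\delta_k$ there, $-$ if $f_k<-3\delta_k$, and $0$ otherwise. When a leader $\xi$ with label 0 appears, *expose* all variables $\theta_{k,\nu}$ with $\|\rho_k\nu-\xi_{>k}\|\le2\rho_k$.

The labels and the exposed variables determine every answer:

- A query of depth less than $k-1$ does not involve $\varphi_k$.
- The function $f_k$ depends only on the tail and is 2-Lipschitz. So at a query attached to a leader with label $\pm$, we have $\pm f_k>\delta_k$, and only this sign is needed.
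- Near a query attached to a leader with label 0, $\varphi_k$ involves only exposed variables, because $\delta_k<\rho_k$.

Call a leader with label 0 *fresh* if its vector $\xi_{>k}$ is more than $3\rho_k$ from those of all earlier leaders with label 0. The value of $f_k$ at a fresh leader involves no previously exposed variable.

There are at least $\ell_{k+1}$ fresh leaders. To see this, note that a query of depth at least $k$ is attached to a leader with label 0. That leader is linked to a fresh one by fewer than $N$ steps, each changing $\xi_{>k}$ by at most $3\rho_k$. Thus, in the coordinates $\xi_{>k}$, the query is within $3N\rho_k$ of a fresh leader. This settles the case $k=n$. For $k<n$, distinct $(k+1)$-leaders are more than $\delta_{k+1}=6N\rho_k$ apart in these coordinates, so they lead to distinct fresh leaders.

*Counting label sequences.* Put $b=m^{n-k}$, and fix a string $\omega\in\{+,-,0\}^{mb}$. Simulate the algorithm, taking successive labels from $\omega$ instead of computing them. Expose variables and answer queries by the three rules above. Stop if a label beyond the end of $\omega$ is needed, if the algorithm has no next move, or after $N$ queries.

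The simulation reads the variables $\theta_{k,\nu}$ only by exposing them. When it reaches a fresh leader, the position of that leader is determined by the past, and the variables on which $f_k$ depends there are still independent and uniform. By (7), the label 0 is correct with conditional probability at most $q$. Whether it is correct is decided by the variables exposed next. Consequently, with probability at most $q^b$, the simulation reaches $b$ fresh leaders and the first $b$ are all correctly labeled.

If the event in (8) occurs, the actual run coincides with such a simulation for some $\omega$. Its probability is therefore at most
$$
3^{mb}q^b=(4n)^{-b}\le\frac1{4n}. \qquad ∎
$$

The matching upper bound comes from nested bisection, a familiar device (see, for example, [4]). The only point requiring care is the propagation of errors between levels.

**Theorem 4.** *There is an absolute constant $C'$ with the following property. For $0<\varepsilon\le\frac12$, a deterministic algorithm finds an $\varepsilon$-solution of $(F,[0,1]^n)$, for every 1-Lipschitz $P_0$-mapping $F$, from at most $\bigl(C'n^2\log(1/\varepsilon)\bigr)^n$ values of $F$.*

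**Proof.** Put $\mu=\varepsilon/2$, $G=F+\mu I$, and $\Lambda=(2/\mu)^n$. Call $x\in[0,1]^n$ a *$(k,\delta)$-solution* if (1) holds for $G$, with tolerance $\delta$, for all $i\le k$. An $(n,\mu)$-solution is an $\varepsilon$-solution for $F$.

Let $x$ be a $(k,\delta)$-solution with $\delta>0$, and let $z$ be a $(k,0)$-solution with $z_{>k}=x_{>k}$. We first show that
$$
\|x-z\|\le\Lambda\delta. \tag{9}
$$
With $h=x-z$, (1) gives $h_i(G_i(x)-G_i(z))\le\delta|h_i|$ for all $i$. Put $t_j=(2/\mu)^j\delta$. If $\|h\|>t_n$, then some interval $(t_j,t_{j+1}]$ with $0\le j<n$ contains no $|h_i|$. Let $x'$ agree with $x$ where $|h_i|>t_{j+1}$, and with $z$ elsewhere. Then $x'\ne z$ and $\|x-x'\|\le t_j$. The $P_0$ property gives an $i$ with $|h_i|>t_{j+1}$ and $h_i(F_i(x')-F_i(z))\ge0$. For this $i$,
$$
h_i\bigl(G_i(x)-G_i(z)\bigr)\ge(\mu|h_i|-t_j)|h_i|>t_j|h_i|\ge\delta|h_i|,
$$
a contradiction. This proves (9).

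We now compute a $(k,\delta)$-solution with prescribed $x_{>k}$, together with the value of $G$ there. For $k=0$, one evaluation suffices. For $k\ge1$, let $z(t)$ be the $(k-1,0)$-solution with $x_k=t$ and the prescribed $x_{>k}$, which exists by Lemma 1. Changing its $k$th coordinate to $t'$ gives a $(k-1,|t-t'|)$-solution. So $z$ is $\Lambda$-Lipschitz by (9), and $g(t)=G_k(z(t))$ is $2\Lambda$-Lipschitz.

Put $\delta'=\delta/(6\Lambda)$. A recursive call gives a $(k-1,\delta')$-solution $\tilde z(t)$. By (9), $\tilde g(t)=G_k(\tilde z(t))$ is within $\delta/3$ of $g(t)$. If $\tilde g(0)\ge0$, return $\tilde z(0)$. If $\tilde g(1)\le0$, return $\tilde z(1)$. Otherwise, bisect until $\tilde g(l)<0\le\tilde g(r)$ and $0<r-l\le\delta'$. Then
$$
0\le\tilde g(r)\le\tilde g(l)+\tfrac23\delta+2\Lambda\delta'<\delta,
$$
so $\tilde z(r)$ is a $(k,\delta)$-solution.

Starting from $(k,\delta)=(n,\mu)$, all tolerances are at least $\mu(6\Lambda)^{-n}$. Each call therefore makes $O(n^2\log(1/\varepsilon))$ recursive calls, and the recursion has depth $n$. ∎

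For comparison, we recall why $O(n^2\log(n/\varepsilon))$ values suffice when the 1-Lipschitz mapping $F$ is monotone (see [10]). If $|F_i(0)|>1$, then $F_i$ has constant sign on the cube, and $x_i$ can be fixed at an endpoint. So assume that $\|F(x)\|\le2$ on the cube. Let $G$ be as above, let $x^*$ solve $(G,[0,1]^n)$, and put $r=\varepsilon/8$. Every $x$ in the cube satisfies $G(x)^T(x-x^*)\ge\mu\|x-x^*\|^2$. Thus, when $\|x-x^*\|>r$, the cut $G(x)^T(z-x)\le0$ retains all $z$ within $\mu r^2/(3n)$ of $x^*$. By the usual volume estimate, the ellipsoid method queries a point within $r$ of $x^*$ in $O(n^2\log(n/\varepsilon))$ steps. Rounding each coordinate within $r$ of an endpoint to that endpoint gives an $\varepsilon$-solution, which one further evaluation per step detects.

**Remark.** Fix $n$ and $\kappa>0$, and take $m$ proportional to $\log(1/\varepsilon)$ in Theorem 3. Together with (A1) and Theorem 4, this shows that for 1-Lipschitz mappings on the unit cube, the $P_*(\kappa)$, column sufficient, and $P_0$ classes all have worst-case query complexity
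$$
\Theta\bigl(\log^n(1/\varepsilon)\bigr)\qquad(\varepsilon\downarrow0),
$$
for deterministic and for bounded-error randomized algorithms. Taking instead $m=2$ and $\kappa=2^{-n}$ shows that $2^n$ queries are necessary at an accuracy of $O(n^2)$ bits.

## REFERENCES

1. R. W. Cottle and S.-M. Guu, Two characterizations of sufficient matrices, *Linear Algebra Appl.* 170:65–74 (1992).
2. R. W. Cottle, J.-S. Pang, and V. Venkateswaran, Sufficient matrices and the linear complementarity problem, *Linear Algebra Appl.* 114/115:231–249 (1989).
3. K. Etessami, C. Papadimitriou, A. Rubinstein, and M. Yannakakis, Tarski's theorem, supermodular games, and the complexity of equilibria, in *Proceedings of ITCS 2020*.
4. J. Fearnley, S. Gordon, R. Mehta, and R. Savani, Unique end of potential line, *J. Comput. System Sci.* 114:1–35 (2020).
5. D. Gale and H. Nikaido, The Jacobian matrix and global univalence of mappings, *Math. Ann.* 159:81–93 (1965).
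6. M. S. Gowda and R. Sznajder, Weak univalence and connectedness of inverse images of continuous functions, *Math. Oper. Res.* 24:255–261 (1999).
7. M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, *J. Complexity* 5:379–416 (1989).
8. B. Jansen, C. Roos, T. Terlaky, and A. Yoshise, Polynomiality of primal-dual affine scaling algorithms for nonlinear complementarity problems, *Math. Programming* 78:315–345 (1997).
9. M. Kojima, N. Megiddo, T. Noma, and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Comput. Sci. 538, Springer, 1991.
10. H.-J. Lüthi, On the solution of variational inequalities by the ellipsoid method, *Math. Oper. Res.* 10:515–522 (1985).
11. H. Ma, L. A. Végh, and A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815 (2026).
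12. G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* 29:341–346 (1962).
13. J. Moré and W. Rheinboldt, On P- and S-functions and related classes of n-dimensional nonlinear mappings, *Linear Algebra Appl.* 6:45–68 (1973).
14. S. Müller, E. Feliu, G. Regensburger, C. Conradi, A. Shiu, and A. Dickenstein, Sign conditions for injectivity of generalized polynomial maps with applications to chemical reaction networks and real algebraic geometry, *Found. Comput. Math.* 16:69–97 (2016).
15. J. Peng, C. Roos, and T. Terlaky, *Self-Regularity: A New Paradigm for Primal-Dual Interior-Point Algorithms*, Princeton Univ. Press, 2002.
16. H. Väliaho, $P_*$-matrices are just sufficient, *Linear Algebra Appl.* 239:103–108 (1996).
17. Y.-B. Zhao and J. Han, Exceptional family of elements for a variational inequality problem and its applications, *J. Global Optim.* 14:313–330 (1999).
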